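# Symmetry as a regularity condition for sums of maximal monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a common symmetry can replace the interior-point and closedness-type conditions for adding maximal monotone operators. Let $X$ be a separable reflexive Banach space and $\Gamma$ a group of linear isometries of *finite type*. This property, introduced here, holds for compact groups with finite multiplicities, for the measure-preserving transformations acting on $L^p([0,1];\mathbb R^m)$, $1<p<\infty$, and for the unitary group of the commutant of a finite von Neumann algebra. Let $S,T$ be equivariant maximal monotone operators such that the closed cone generated by the difference of their domains is a linear subspace. We prove that the intersection of the closed graphs of the sums of enlargements $S^\varepsilon+T^\varepsilon$, $\varepsilon>0$, is maximal monotone. The condition on the domains is automatic in the von Neumann case and for compact groups without nonzero fixed vectors. This gives a nonlinear version of the Murray–von Neumann theorem on affiliated operators. In Hilbert spaces, finite type is equivalent to the stability of equivariant addition on all finite powers of $X$, and also to the validity there, up to closure, of the bivariate inf-convolution formula for invariant functions under the corresponding condition on the domains.

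**Key Words.** monotone operator, enlargement, representative function, isometry group, variational sum, von Neumann algebra

**AMS subject classification.** 47H05, 46N10, 47H20, 46L10

## 1 Introduction and motivation

The sum of two maximal monotone operators $S,T$ on a reflexive Banach space is maximal monotone provided that

$$\operatorname{cone}\big(D(S)-D(T)\big)\ \text{is a closed linear subspace}\tag{1}$$

(see [3, 24, 26], and [5, 27] for counterexamples without reflexivity). Boţ and Csetnek [6], continuing [7], studied a weaker condition of closedness type. They proved it equivalent to an exact bivariate inf-convolution formula for representative functions, and to a sum formula for the associated enlargements.

For two differential operators, (1) usually fails, while the closedness condition has to be checked pair by pair. It is therefore natural to look for whole classes of operators that can always be added. Subdifferentials with intersecting domains form such a class, if one uses the variational sum [2] or the extended sum [23]. So do piecewise polyhedral operators with intersecting domains in finite dimensions [21].

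A third example comes from symmetry. By the theorem of Murray and von Neumann [22], the closed densely defined linear operators affiliated with a finite von Neumann algebra form a $*$-algebra under the closed sum and product. Here "affiliated" means commuting with a certain group of unitaries.

This paper determines which groups have a comparable effect on nonlinear operators. With $S^\varepsilon$ the enlargement of [10], define

$$G(S\boxplus T)=\bigcap_{\varepsilon>0}\operatorname{cl}G(S^\varepsilon+T^\varepsilon).\tag{2}$$

This is the extended sum with the closure taken in the graph rather than pointwise. Replace (1) by

$$\operatorname{cl}\operatorname{cone}\big(D(S)-D(T)\big)\ \text{is a linear subspace}.\tag{Q}$$

Condition (Q) holds, for instance, whenever one operator is densely defined. Without symmetry it does not make $S\boxplus T$ maximal, even for linear operators.

We introduce groups of *finite type* and prove the following for maximal monotone operators on a separable reflexive space that commute with such a group.

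* Under (Q), $S\boxplus T$ is maximal monotone, and the sum formula of [6] holds up to closure (Theorem 7).
* The operation $\boxplus$ is associative when the pairs involved satisfy (Q). It is continuous for graph convergence, within the pairs satisfying (Q), wherever the cone in (Q) is dense (Theorem 8).
* In Hilbert spaces, under (Q), $S\boxplus T$ is the variational sum and its semigroup is given by Trotter's formula (Corollary 11).

For example, any two translation-equivariant maximal monotone operators on the mean-zero functions in $L^p(\mathbb T^d;\mathbb R^m)$, $1<p<\infty$, have a maximal monotone sum (2), with no further hypothesis.

In Hilbert spaces we also prove a converse for arbitrary groups: finite type is necessary for the stability of addition on the finite powers of the space (Theorem 12). The linear criterion, finiteness of the commutant, does not suffice. The translations of $L^2(\mathbb R)$ give a counterexample (Example 14).

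The closest nonlinear work is that of Cavagnari, Savaré and Sodini. They construct equivariant maximal extensions of a single monotone operator by means of invariant representative functions [13], and they relate law-invariant operators to dissipative evolutions in Wasserstein space [14]. Their extension theorem does not single out a sum. The linear prototypes of our continuity and converse statements can be found in [1]. Averaging over a group in order to exchange two closures goes back to Friedrichs' mollifiers [17], and our definition of finite type is modelled on essential density and on Dye's work on finite algebras [15].

Section 2 contains the convex analysis, Section 3 the sum theorems, and Section 4 the converses.

## 2 A bivariate inf-convolution formula for invariant functions

Throughout, $X$ is a separable reflexive real Banach space and $\Gamma$ is a group of surjective linear isometries of $X$. We write $\delta_C$ and $\sigma_C$ for the indicator and support functions of a set, $f^*$ for the conjugate of a function, and $\operatorname{cl}f$ for its lower semicontinuous hull. Standard facts about conjugates are taken from [28]. For a sequence of sets, $\liminf A_n=\{a:\operatorname{dist}(a,A_n)\to0\}$.

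Put $\operatorname{cone}A=\bigcup_{\lambda>0}\lambda A$. We call $A$ *qualified* if $\operatorname{cl}\operatorname{cone}A$ is a linear subspace. This depends only on $\operatorname{cl}A$. For a convex set containing $0$, it says that $0$ lies in the quasi-relative interior [4].

The group acts on $X^*$ by $gx^*=x^*\circ g^{-1}$, and trivially on $\mathbb R$. A *$\Gamma$-space* is a finite product of copies of $X$, $X^*$ and $\mathbb R$, with the diagonal action.

Let $\mathcal K$ be the closure of $\operatorname{co}\Gamma$ in the weak operator topology on $X\times X^*$. It is a compact convex semigroup of contractions, and it acts coordinatewise on every $\Gamma$-space. The map $(k,w)\mapsto kw$ is continuous from the weak operator and norm topologies into the weak topology. Recall that a convex set of operators has the same closure in the weak and strong operator topologies.

A set $A$ is *stable* if $kA\subseteq A$ for all $k\in\mathcal K$. Closed convex invariant sets are stable. In particular, so are the epigraphs of invariant convex lower semicontinuous functions.

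**Definition 1** *The group $\Gamma$ is of **finite type** if the following holds. Let $B\subseteq X$ be a qualified, weakly compact, convex, invariant set containing $0$, and let $\eta\in\operatorname{cl}\operatorname{cone}B$. Then for every element $w$ of a $\Gamma$-space and every $\delta>0$ there is $k\in\mathcal K$ with*

$$k\eta\in\operatorname{cone}B\qquad\text{and}\qquad\|kw-w\|\le\delta .$$

Equivalently, the identity lies in the closure of the convex set $\{k\in\mathcal K:k\eta\in\operatorname{cone}B\}$.

**Proposition 1** *The group $\Gamma$ is of finite type in each of the following cases:*

*(a) $\Gamma$ is a compact group acting strongly continuously, and every irreducible representation has finite multiplicity in $X$;*

*(b) $X=L^p([0,1];\mathbb R^m)$, $1<p<\infty$, and $\Gamma$ consists of the compositions with invertible measure-preserving transformations;*

*(c) $X$ is a complex Hilbert space, regarded as a real one, $\mathcal N$ is a finite von Neumann algebra on $X$, and $\Gamma$ is the unitary group of the commutant $\mathcal M=\mathcal N'$.*

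**Proof.** Let $P=\operatorname{cone}B$ and $V=\operatorname{cl}P$. If $k\in\mathcal K$ has finite rank on $X$, then $kP$ is a dense convex subset of the finite-dimensional space $kV$. Hence $kV=kP\subseteq P$. For (a) and (b) it thus suffices to approximate the identity by such elements.

In case (a), the Peter–Weyl theorem provides probability densities $\rho$ that are finite linear combinations of matrix coefficients and concentrate at the unit of $\Gamma$. The operators $\int\rho(g)g\,dg$ belong to $\mathcal K$ and converge weakly to the identity. Each maps $X$ into a finite sum of isotypic components.

In case (b), use the conditional expectation $\mathbb E_n$ on the $n$-th dyadic partition. It is the average over the compact group that rotates each dyadic interval separately, so it belongs to $\mathcal K$. It converges strongly to the identity on $X$ and on $X^*$.

In case (c), $\mathcal K$ is the unit ball of $\mathcal M$ by the Russo–Dye theorem, so $P$ is an $\mathcal M$-invariant subspace. Let $e\in\mathcal N$ be the projection onto $V$, and let $\tau$ be a faithful normal tracial state on $\mathcal N$. For $\xi\in X$, the functional $\omega_\xi(a)=\langle a\xi,\xi\rangle$ on $\mathcal N$ has a density $\rho_\xi\in L^1(\mathcal N,\tau)_+$. Its support is the projection onto $\operatorname{cl}(\mathcal M\xi)$.

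We first show that

$$\mathcal M\eta\cap P\neq\{0\}\qquad\text{for every nonzero }\eta\in V.\tag{3}$$

Choose $s>0$ with $q=1_{[s,\infty)}(\rho_\eta)\ne0$, and note that $q\le e$. Let $(\xi_j)$ be dense in $P$. The supports of $\sum_{j\le n}\rho_{\xi_j}$ increase to $e$. Hence, for some $n$ and some $s'\in(0,s]$, the projection $q'=1_{[s',\infty)}\big(\sum_{j\le n}\rho_{\xi_j}\big)$ satisfies $\tau(e-q')<\tau(q)$. Therefore

$$\tau(q\wedge q')\ge\tau(q)+\tau(q')-\tau(e)>0.$$

The nonzero positive functional $\omega=s'\tau((q\wedge q')\,\cdot)$ is dominated both by $\omega_\eta$ and by $\sum_{j\le n}\omega_{\xi_j}$. The first domination gives $\omega=\omega_{k\eta}$ for some $k\in\mathcal M$ ([19, Proposition 7.3.5]). By the second, the map $(a\xi_1,\dots,a\xi_n)\mapsto ak\eta$, $a\in\mathcal N$, extends to a bounded operator $X^n\to X$ intertwining $\mathcal N$. Its entries lie in $\mathcal M$, so $0\neq k\eta\in\sum_j\mathcal M\xi_j\subseteq P$. This proves (3).

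Now fix $\eta\in V$ and consider the left ideal $\mathcal J=\{k\in\mathcal M:k\eta\in P\}$. For a finite set $F\subseteq\mathcal J$ let $b=\sum_{k\in F}k^*k$. The contractions $(s+b)^{-1}b$ lie in $\mathcal J$ and converge strongly to the support of $b$ as $s\downarrow0$. As $F$ grows, these supports increase to a projection $\pi$. It lies in the strong closure of $\mathcal J\cap\mathcal K$, and $k=k\pi$ for all $k\in\mathcal J$.

If $k(1-\pi)\eta\in P$, then $k(1-\pi)\in\mathcal J$, and hence $k(1-\pi)=0$. By (3), $(1-\pi)\eta=0$. Thus $1-\pi\in\mathcal J$, which forces $\pi=1$. ■

Definition 1 contains no estimates. The next lemma extracts uniform ones by applying Baire's theorem to the generators of $B$ and the vector $\eta$ simultaneously.

**Lemma 2** *Let $\Gamma$ be of finite type, $V\subseteq X$ a closed invariant subspace, $w$ an element of a $\Gamma$-space and $\delta>0$. Then there are $\gamma>0$ and nonempty open sets $O_1,\dots,O_N\subseteq V$ with the following property. For all $\xi_j\in O_j$ and $d\in V$ there are $k,k_j\in\mathcal K$ and $t_j\in[0,\gamma\|d\|]$ such that*

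$$\|kw-w\|\le\delta\qquad\text{and}\qquad kd+\sum_{j=1}^Nt_jk_j\xi_j=0 .$$

**Proof.** The set $U=\{k\in\mathcal K:\|kw-w\|\le\delta\}$ is compact. For $\xi\in\ell^1(V)$ put

$$B(\xi)=\Big\{\sum_{j=1}^\infty t_jk_j\xi_j:t_j\in[0,1],\ k_j\in\mathcal K\Big\}.$$

This set is convex and invariant, and it contains $0$. It is weakly compact, being a continuous image of $([0,1]\times\mathcal K)^{\mathbb N}$. For $m\in\mathbb N$ let

$$Q_m=\{(\xi,d)\in\ell^1(V)\times V:kd\in mB(\xi)\text{ for some }k\in U\}.$$

Each $Q_m$ is closed, because it is the projection of a closed set along the compact space $U\times([0,1]\times\mathcal K)^{\mathbb N}$.

For a nonempty open set $O\subseteq V$, the sequences $\xi$ with $\xi_j\in\operatorname{cone}O$ for some $j$ form a dense open subset of $\ell^1(V)$. As $V$ is separable, $\operatorname{cone}B(\xi)$ is dense in $V$ for all $\xi$ in a residual set. For such $\xi$, Definition 1 gives $\{\xi\}\times V\subseteq\bigcup_mQ_m$. By Baire's theorem, some $Q_m$ has nonempty interior.

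Finitely supported sequences are dense in $\ell^1(V)$. Hence there are nonempty open sets $O_1,\dots,O_{N-1}\subseteq V$, a point $\eta_0\in V$ and $\rho>0$ such that

$$\big((\xi_1,\dots,\xi_{N-1},0,0,\dots),\eta\big)\in Q_m\quad\text{whenever }\xi_j\in O_j,\ \eta\in V,\ \|\eta-\eta_0\|<2\rho .$$

Let $O_N$ be the open ball in $V$ with centre $-\eta_0$ and radius $\rho$. For $\xi_N\in O_N$ and $\|d\|\le\rho$, take $\eta=-d-\xi_N$. We obtain

$$kd+\sum_{j<N}t_jk_j\xi_j+k\xi_N=0$$

with $k\in U$ and $0\le t_j\le m$. Homogeneity in $d$ gives the assertion with $\gamma=m/\rho$. ■

In [6], a set $A$ is called closed regarding $L$ if $\operatorname{cl}(A)\cap L=A\cap L$. For closed $L$ this combines two requirements: $A\cap L$ is closed, and taking the closure commutes with intersecting with $L$. Symmetry supplies the second one, even along sequences of sets.

**Theorem 3** *Let $\Gamma$ be of finite type, $V\subseteq X$ a closed invariant subspace, $W$ a $\Gamma$-space and $L=\{0\}\times W$. Let $A_n\subseteq V\times W$ be stable convex sets, put $A=\liminf A_n$, and assume that $\operatorname{cone}(\operatorname{pr}_VA)$ is dense in $V$. Then $A_n\cap L\ne\emptyset$ for large $n$, and*

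$$A\cap L=\liminf(A_n\cap L).$$

*In particular, if $A\subseteq X\times W$ is stable and convex and $\operatorname{pr}_XA$ is qualified, then $A\cap L\neq\emptyset$ and $\operatorname{cl}(A)\cap L=\operatorname{cl}(A\cap L)$.*

**Proof.** Take $(d,w)\in A$ and $(d_n,w_n)\in A_n$ converging to it. Fix $\delta>0$ and take $\gamma,O_1,\dots,O_N$ from Lemma 2. Choose $\lambda_j>0$ and $(a_j,b_j)\in A$ with $\lambda_ja_j\in O_j$, and then $(a_{jn},b_{jn})\in A_n$ converging to $(a_j,b_j)$.

For large $n$ we have $\lambda_ja_{jn}\in O_j$ for all $j$. So there are $k_n,k_{jn}\in\mathcal K$ and $s_{jn}\in[0,\gamma\lambda_j\|d_n\|]$ with

$$\|k_nw-w\|\le\delta,\qquad k_nd_n+\sum_js_{jn}k_{jn}a_{jn}=0 .$$

By stability and convexity, $A_n$ contains the point

$$\frac{k_n(d_n,w_n)+\sum_js_{jn}k_{jn}(a_{jn},b_{jn})}{1+\sum_js_{jn}}=(0,w_n').$$

Thus $A_n\cap L\neq\emptyset$. If $d=0$, then $s_{jn}\to0$, and so $\limsup\|w_n'-w\|\le\delta$. Since $\delta$ is arbitrary, $(0,w)\in\liminf(A_n\cap L)$. The reverse inclusion is clear.

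For the last assertion, use a constant sequence and $V=\operatorname{cl}\operatorname{cone}(\operatorname{pr}_XA)$. ■

For proper functions $h_1,h_2$ on $X\times Y$, the partial inf-convolutions are

$$(h_1\Box_2h_2)(x,y)=\inf_{y_1+y_2=y}\{h_1(x,y_1)+h_2(x,y_2)\},$$

$$(h_1^*\Box_1h_2^*)(x^*,y^*)=\inf_{x_1^*+x_2^*=x^*}\{h_1^*(x_1^*,y^*)+h_2^*(x_2^*,y^*)\}.$$

**Theorem 4** *Let $\Gamma$ be of finite type and $Y$ a $\Gamma$-space. Let $h_1,h_2:X\times Y\to\overline{\mathbb R}$ be proper convex functions with stable epigraphs, for instance invariant lower semicontinuous ones. If $\operatorname{pr}_X\operatorname{dom}h_1-\operatorname{pr}_X\operatorname{dom}h_2$ is qualified, then $\operatorname{dom}(h_1\Box_2h_2)\neq\emptyset$ and*

$$(h_1\Box_2h_2)^*=\operatorname{cl}(h_1^*\Box_1h_2^*).\tag{4}$$

**Proof.** The set

$$A(h_1,h_2)=\{(x_1-x_2,\ x_2,\ y_1+y_2,\ r):h_1(x_1,y_1)+h_2(x_2,y_2)\le r\}\tag{5}$$

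is the image of $\operatorname{epi}h_1\times\operatorname{epi}h_2$ under a continuous linear map commuting with $\mathcal K$. It is therefore stable and convex. Define the convex function

$$\Phi(d,x,y)=\inf\{r:(d,x,y,r)\in A(h_1,h_2)\}.$$

Then $\Phi(0,\cdot,\cdot)=h_1\Box_2h_2$ and $\operatorname{epi}(\operatorname{cl}\Phi)=\operatorname{cl}A(h_1,h_2)$. By Theorem 3, $h_1\Box_2h_2$ has nonempty domain and

$$\operatorname{cl}(h_1\Box_2h_2)=(\operatorname{cl}\Phi)(0,\cdot,\cdot).$$

Direct calculation gives $\Phi^*(d^*,x^*,y^*)=h_1^*(d^*,y^*)+h_2^*(x^*-d^*,y^*)$.

If $\Phi^*\not\equiv+\infty$, then $\operatorname{cl}\Phi=\Phi^{**}$ is proper. Hence $\operatorname{cl}(h_1\Box_2h_2)=(h_1^*\Box_1h_2^*)^*$, and this function is proper. Conjugation yields (4).

If $\Phi^*\equiv+\infty$, then $\operatorname{cl}\Phi=-\infty$ on its domain, which meets $\{d=0\}$. Both sides of (4) are then identically $+\infty$. ■

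In the examples of Proposition 1, being qualified is either automatic or a finite-dimensional condition. Let $\Pi$ denote the average over $\Gamma$ in case (a), and the expectation in case (b). In both cases $\Pi\in\mathcal K$ is a projection onto the finite-dimensional space of fixed vectors.

**Proposition 5** *Let $A\subseteq X$ be nonempty, convex and invariant. In case (c) of Proposition 1, $A$ is qualified. In cases (a) and (b), $A$ is qualified if and only if $0\in\operatorname{ri}\Pi(A)$.*

**Proof.** In case (c) we have $A=-A$.

In the other cases let $P=\operatorname{cl}\operatorname{cone}A$. Then $\Pi P=P\cap\Pi X=\operatorname{cl}\operatorname{cone}\Pi(A)$, which is a subspace exactly when $0\in\operatorname{ri}\Pi(A)$. If $P$ is a subspace, then so is $\Pi P$.

Conversely, suppose that $\Pi P$ is a subspace. Let $x^*$ be nonnegative on $P$, so that it vanishes on $\Pi P$, and let $x\in P$. In case (a), the nonnegative continuous function $g\mapsto\langle x^*,gx\rangle$ has integral zero. Hence $\langle x^*,x\rangle=0$. In case (b), apply this argument to $\mathbb E_nx\in P$ and the finite group permuting the dyadic intervals, and let $n\to\infty$. By the bipolar theorem, $P$ is a subspace. ■

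## 3 Equivariant monotone operators and enlargements

An operator $S:X\rightrightarrows X^*$ has graph $G(S)$ and domain $D(S)$. It is *equivariant* if $G(S)$ is invariant. Put $c(x,x^*)=\langle x^*,x\rangle$ and $h^\sharp(x,x^*)=h^*(x^*,x)$.

For a maximal monotone $S$, let

$$\psi_S=\operatorname{cl}\operatorname{co}(c+\delta_{G(S)}),\qquad\varphi_S=\psi_S^\sharp .$$

The second function is the Fitzpatrick function [16]. Both are invariant when $S$ is equivariant. A *representative function* of $S$ is a convex lower semicontinuous function $h\ge c$ that equals $c$ on $G(S)$. It defines the enlargement

$$S_h^\varepsilon(x)=\{x^*:h(x,x^*)\le\langle x^*,x\rangle+\varepsilon\},\qquad\varepsilon\geq0.$$

The enlargement in (2) is

$$S^\varepsilon(x)=S^\varepsilon_{\varphi_S}(x)=\{x^*:\langle a^*-x^*,a-x\rangle\ge-\varepsilon\text{ for all }(a,a^*)\in G(S)\}.$$

We collect the known facts that we need.

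**Lemma 6** *Let $S$ be maximal monotone, with representative function $h$.*

*(i) We have $\varphi_S\le h\le\psi_S$ and $G(S)=\{h=c\}$, and $h^\sharp$ is also a representative function of $S$.*

*(ii) If $f$ is proper, convex and lower semicontinuous, $f\ge c$ and $f^\sharp\ge c$, then $\{f=c\}$ is the graph of a maximal monotone operator.*

*(iii) For each $z\in X\times X^*$ there is $z'\in G(S)$ with $c(z-z')\le0$ and $\|z-z'\|^2\le\varphi_S(z)-c(z)$, for the maximum norm.*

*(iv) We have $\operatorname{cl}D(S)=\operatorname{cl}\operatorname{pr}_X\operatorname{dom}h$. In particular, this set is convex.*

**Proof.** For (i) see [11, 16], and for (ii) see [12]. Let $J$ be the duality mapping, $z=(x,x^*)$ and $t>0$. Rockafellar's surjectivity theorem, which holds for every reflexive norm ([25, Section 29]), gives $z'=(a,a^*)\in G(S)$ with $x^*-a^*\in tJ(a-x)$. Hence

$$t\|a-x\|^2=-c(z-z')\le\varphi_S(z)-c(z).$$

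Taking $t=1$ proves (iii), and letting $t\to\infty$ proves (iv). ■

We can now prove the sum theorem.

**Theorem 7** *Let $\Gamma$ be of finite type, and let $S,T$ be equivariant maximal monotone operators satisfying (Q). Then $M=S\boxplus T$ is an equivariant maximal monotone extension of $S+T$, and*

$$\operatorname{cl}D(M)=\operatorname{cl}D(S)\cap\operatorname{cl}D(T).$$

*If $h_S,h_T$ are invariant representative functions of $S,T$, then both $\operatorname{cl}(h_S\Box_2h_T)$ and $h=(h_S\Box_2h_T)^\sharp$ represent $M$. For every $\varepsilon>0$,*

$$G(M_h^\varepsilon)=\operatorname{cl}\bigcup_{\substack{\varepsilon_1,\varepsilon_2\ge0\\ \varepsilon_1+\varepsilon_2=\varepsilon}}G\big(S^{\varepsilon_1}_{h_S^\sharp}+T^{\varepsilon_2}_{h_T^\sharp}\big).\tag{6}$$

**Proof.** By (Q) and Lemma 6(iv), Theorem 4 applies to $h_S,h_T$ with $Y=X^*$. Put $f=\operatorname{cl}(h_S\Box_2h_T)$. Since $c$ is continuous, and linear in its second variable,

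$$f\ge c\qquad\text{and}\qquad f^\sharp=h=\operatorname{cl}(h_S^\sharp\Box_2h_T^\sharp)\ge c.\tag{7}$$

Moreover, $f$ is proper. By Lemma 6(i) and (ii), $f$ and $h$ represent the same maximal monotone operator.

The same argument applies to $f_0=\operatorname{cl}(\varphi_S\Box_2\varphi_T)$. From $c\le f_0\le f$ we get $\{f=c\}\subseteq\{f_0=c\}$, and maximality gives equality. Next,

$$\{\varphi_S\Box_2\varphi_T-c<\varepsilon\}\subseteq G(S^\varepsilon+T^\varepsilon)\subseteq\{\varphi_S\Box_2\varphi_T-c\le2\varepsilon\}.$$

Taking closures and intersecting over $\varepsilon>0$ shows that $\{f_0=c\}=G(S\boxplus T)$. This set is invariant and contains $G(S+T)$.

For the domain, let $C_1=\operatorname{pr}_X\operatorname{dom}\varphi_S$ and $C_2=\operatorname{pr}_X\operatorname{dom}\varphi_T$. Theorem 3, applied to $\{(x_1-x_2,x_2):x_i\in C_i\}$, gives

$$\operatorname{cl}C_1\cap\operatorname{cl}C_2=\operatorname{cl}(C_1\cap C_2)=\operatorname{cl}\operatorname{pr}_X\operatorname{dom}f_0 .$$

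Now use Lemma 6(iv).

It remains to prove (6). By (7), the union in (6) lies in the closed set $\{h-c\le\varepsilon\}$. It contains $\{h_S^\sharp\Box_2h_T^\sharp-c<\varepsilon\}$, so its closure contains $\{h-c<\varepsilon\}$. Finally, let $h(z)-c(z)=\varepsilon$, and choose $z'\in G(M)$ with $c(z-z')\le0$. For $z_t=(1-t)z+tz'$ with $0<t<1$,

$$h(z_t)-c(z_t)\le(1-t)\varepsilon+t(1-t)c(z-z')<\varepsilon .$$

Letting $t\downarrow0$ completes the proof. ■

**Remark 1** *The closedness condition of [6, Theorem 11] characterizes the case in which (6) holds without closure for all $\varepsilon\ge0$. Under the hypotheses of Theorem 7, formula (6) itself always holds, and it already describes a maximal monotone operator.*

We write $S_n\to S$ when $G(S)\subseteq\liminf G(S_n)$. For maximal monotone operators on a Hilbert space, this is pointwise convergence of the resolvents.

**Theorem 8** *Let $\Gamma$ be of finite type, and let all the operators below be equivariant and maximal monotone.*

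*(i) If the pairs $(R,S)$, $(S,T)$, $(R\boxplus S,T)$ and $(R,S\boxplus T)$ satisfy (Q), then $(R\boxplus S)\boxplus T=R\boxplus(S\boxplus T)$.*

*(ii) Suppose that $S_n\to S$, $T_n\to T$, each pair $(S_n,T_n)$ satisfies (Q), and $\operatorname{cone}(D(S)-D(T))$ is dense in $X$. Then $S_n\boxplus T_n\to S\boxplus T$.*

**Proof.** (i) The function $f=\varphi_R\Box_2\varphi_S$ is proper and convex, and it has a stable epigraph. Its hull $\operatorname{cl}f$ is an invariant representative function of $R\boxplus S$. Theorem 4 applies both to $(f,\varphi_T)$ and to $(\operatorname{cl}f,\varphi_T)$, with the same right-hand side in (4). Hence $(\varphi_R\Box_2\varphi_S\Box_2\varphi_T)^\sharp$ represents $(R\boxplus S)\boxplus T$. By the same argument, it represents $R\boxplus(S\boxplus T)$.

(ii) The set $\liminf\operatorname{epi}\psi_{S_n}$ is closed and convex, and it contains every $(z,r)$ with $z\in G(S)$ and $r\ge c(z)$. It therefore contains $\operatorname{epi}\psi_S$. The same holds for $T$. In the notation (5),

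$$\operatorname{cl}A(\psi_S,\psi_T)\subseteq\liminf A(\psi_{S_n},\psi_{T_n}).$$

Let $z\in G(S\boxplus T)$. By Theorem 7, the point $(0,z,c(z))$ belongs to the left-hand side. Theorem 3, with $V=X$, gives $z_n\to z$ and $r_n\to c(z)$ such that

$$r_n\ge(\psi_{S_n}\Box_2\psi_{T_n})(z_n)\ge\varphi_{S_n\boxplus T_n}(z_n).$$

The last inequality follows from Theorem 7 and Lemma 6(i). By Lemma 6(iii), $\operatorname{dist}(z_n,G(S_n\boxplus T_n))\to0$. ■

Proposition 5, applied to $\operatorname{cl}D(S)-\operatorname{cl}D(T)$, now gives the following.

**Corollary 9** *In case (c) of Proposition 1, and in case (a) when $0$ is the only fixed vector, the equivariant maximal monotone operators form a commutative monoid under $\boxplus$. In cases (a) and (b) in general, $S\boxplus T$ is maximal monotone for all equivariant maximal monotone $S,T$ such that*

$$0\in\operatorname{ri}\Pi\big(\operatorname{cl}D(S)-\operatorname{cl}D(T)\big).\tag{8}$$

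**Remark 2** *Case (c) is the nonlinear Murray–von Neumann theorem. For translations on $L^p(\mathbb T^d;\mathbb R^m)$, and for law-invariant operators on $L^p([0,1];\mathbb R^m)$, condition (8) is the usual relative interior condition in $\mathbb R^m$, imposed only on the mean values. For $p=2$, law-invariant maximal monotone operators correspond, up to sign, to the maximal totally dissipative vector fields on Wasserstein space [14].*

The enlargements cannot be omitted from (2).

**Example 10** *On $L^2(\mathbb T)$ let $C=\{x:x\le1\text{ a.e.}\}$ and $E=\operatorname{span}\{\cos,\sin\}$, and take the normal cone operators $S=N_C$ and $T=N_E$. They commute with translations, and (Q) holds because $\operatorname{cone}C$ is dense. Every $x$ in the disc $C\cap E$ satisfies $x<1$ a.e., so $N_C(x)=\{0\}$. Thus $G(S+T)=(C\cap E)\times E^\perp$ is closed but not maximal monotone. In particular, neither (1) nor the closedness condition of [6] holds. Nevertheless, Theorem 7 applies.*

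Now let $X$ be a Hilbert space. Write $S_\alpha$ for the Yosida approximation, with $S_0=S$. Let $E_t^S$ be the projection onto $C_S=\operatorname{cl}D(S)$ followed by the semigroup generated by $-S$ at time $t$.

For subdifferentials, the two statements below hold without symmetry, by [2] and [20] respectively. Representative functions were used to study variational sums in [18].

**Corollary 11** *Under the hypotheses of Theorem 7, let $X$ be a Hilbert space and $M=S\boxplus T$. Then:*

*(i) $S_\alpha+T_\beta\to M$ as $\alpha,\beta\to0$ with $\alpha,\beta\ge0$ and $\alpha+\beta>0$, so $M$ is the variational sum of $S$ and $T$;*

*(ii) $(E^S_{t/n}E^T_{t/n})^nx\to E^M_tx$ for every $x\in C_S\cap C_T$, uniformly for bounded $t\ge0$.*

**Proof.** Fix $\lambda>0$ and $y\in X$. In both parts we will find points $x_n,p_n,q_n,u_n,v_n$ such that

$$u_n+v_n=x_n^*:=\frac{y-x_n}{\lambda},\qquad\varphi_S(p_n,u_n)+\varphi_T(q_n,v_n)\le\langle x_n^*,x_n\rangle .\tag{9}$$

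The Young–Fenchel inequality gives, for all $a,b,b'$,

$$\langle b,p_n\rangle+\langle b',q_n\rangle+\langle x_n^*,a\rangle-\psi_S(a,b)-\psi_T(a,b')\le\varphi_S(p_n,u_n)+\varphi_T(q_n,v_n).\tag{10}$$

By Theorem 4 there is a triple $(a_0,b,b')$ for which the left-hand side is finite. Note that $a_0\in C_S\cap C_T$.

Suppose that $x_n,p_n,q_n$ converge weakly to the same point $x$, and put $x^*=(y-x)/\lambda$. Passing to the limit in (9) and (10), and taking the supremum over $a,b,b'$, we obtain

$$(\psi_S\Box_2\psi_T)^\sharp(x,x^*)\le\langle x^*,x\rangle-\lambda^{-1}\limsup\|x_n-x\|^2 .$$

The function on the left represents $M$. Hence $x_n\to x=(I+\lambda M)^{-1}y$ in norm. It therefore suffices to show that the three sequences are bounded and that their weak limits agree along subsequences.

(i) Let $x_n=(I+\lambda(S_{\alpha_n}+T_{\beta_n}))^{-1}y$, and write $x_n^*=u_n+v_n$ with $u_n\in S_{\alpha_n}x_n$ and $v_n\in T_{\beta_n}x_n$. Put $p_n=x_n-\alpha_nu_n$ and $q_n=x_n-\beta_nv_n$. Then $u_n\in S(p_n)$ and $v_n\in T(q_n)$, so the right-hand side of (10) equals

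$$\langle x_n^*,x_n\rangle-\alpha_n\|u_n\|^2-\beta_n\|v_n\|^2.$$

Thus (9) holds, and (10) with $(a_0,b,b')$ bounds $\|x_n\|^2+\alpha_n\|u_n\|^2+\beta_n\|v_n\|^2$. Hence $p_n-x_n\to0$ and $q_n-x_n\to0$.

(ii) We use the Brezis–Pazy theorem ([9], [8, Chapter IV]). It states that nonexpansive maps $F_t:X\to X$ satisfy $F_{t/n}^nx\to E_t^Mx$ for $x\in\operatorname{cl}D(M)$, locally uniformly in $t$, provided that

$$\big(I+\tfrac\lambda t(I-F_t)\big)^{-1}y\to(I+\lambda M)^{-1}y\quad(t\downarrow0)$$

for all $\lambda>0$ and $y\in X$.

Take $F_t=E_t^SE_t^T$ and $t_n\downarrow0$, and let $x_n$ be the corresponding resolvent values. Put

$$y_n=E^T_{t_n}x_n,\qquad z_n=E^S_{t_n}y_n=x_n-t_nx_n^*,\qquad v_n=\frac{x_n-y_n}{t_n},\qquad u_n=\frac{y_n-z_n}{t_n}.$$

Let $q_n$ and $p_n$ be the averages of $E_s^Tx_n$ and $E_s^Sy_n$, respectively, over $s\in[0,t_n]$. For $(a,a^*)\in G(T)$, the integral inequality for the semigroup reads

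$$\|y_n-a\|^2\le\|x_n-a\|^2+2t_n\langle a^*,a-q_n\rangle .$$

Equivalently, $\varphi_T(q_n,v_n)\le(\|x_n\|^2-\|y_n\|^2)/(2t_n)$. Adding the analogous inequality for $S$ gives (9).

Consider the successive points

$$x_n,\quad E_s^Tx_n,\quad y_n,\quad E_s^Sy_n,\quad z_n\qquad(0\le s\le t_n).$$

By nonexpansiveness, their distances to $a_0$ are nonincreasing up to $o(1)$, uniformly in $s$. Hence $\|p_n\|,\|q_n\|\le\|x_n\|+O(1)$, and (9), (10) show that $x_n$ is bounded. Consequently $z_n-x_n\to0$, and all five distances differ by $o(1)$.

Pass to a subsequence along which $x_n,y_n,p_n,q_n$ have weak limits $x,\bar y,p,q$. Then $x,p\in C_S$ and $\bar y,q\in C_T$. For $a\in C_T$, the distances from the first three points to $a$ are also nonincreasing up to $o(1)$. The same is true of the last three points and any $a'\in C_S$. Subtracting the squared distances to $a_0$, averaging over $s$ and passing to the limit, we find

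$$\langle x,a-a_0\rangle\le\langle q,a-a_0\rangle\le\langle\bar y,a-a_0\rangle,$$

$$\langle\bar y,a'-a_0\rangle\le\langle p,a'-a_0\rangle\le\langle x,a'-a_0\rangle .$$

Thus $\langle x-\bar y,\cdot\rangle$ is nonnegative on $C_S-C_T$, and by (Q) it vanishes there. Since $x-\bar y\in C_S-C_T$, we get $x=\bar y$. The displayed inequalities are now equalities. They give $q-x\perp C_T-a_0$ and $p-x\perp C_S-a_0$, whence $p=q=x$. ■

## 4 Necessity of the symmetry condition

In this section $X$ is a separable real Hilbert space, identified with its dual, and $\Gamma$ acts diagonally on the Hilbert spaces $X^l$. No assumption is made on $\Gamma$.

**Theorem 12** *The following statements are equivalent:*

*(i) $\Gamma$ is of finite type on $X$;*

*(ii) $\Gamma$ is of finite type on $X^l$ for every $l$, so that Theorems 4, 7 and 8 apply on all these spaces;*

*(iii) for every $l$, formula (4) holds for all invariant, proper, convex, lower semicontinuous functions $h_1,h_2$ on $X^l\times\mathbb R$ such that $\operatorname{pr}_{X^l}\operatorname{dom}h_1-\operatorname{pr}_{X^l}\operatorname{dom}h_2$ is qualified;*

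*(iv) for every $l$, we have $S_n+T\to T$ whenever $T$ is an equivariant maximal monotone operator on $X^l$ and $S_n:X^l\to X^l$ are equivariant Lipschitz monotone maps with $S_n\to0$ in the graph sense.*

**Proof.** (i)⇒(ii). We show by induction on $l$ that, for every dense stable convex cone $P\subseteq X^l$ and all $\eta\in X^l$, $w$ and $\delta>0$, some $k\in\mathcal K$ satisfies $k\eta\in P$ and $\|kw-w\|\le\delta$. This suffices: for $B$ as in Definition 1, take $P=\operatorname{cone}B+V^\perp$ with $V=\operatorname{cl}\operatorname{cone}B$, and note that $k\eta\in V$ whenever $\eta\in V$.

For $l=1$, use Lemma 2 with $\xi_j\in O_j\cap P$ and $d=-\eta$. For $l>1$, write $\eta=(\eta_1,\eta_2)\in X\times X^{l-1}$. By Theorem 3, the stable convex cone $P_0=\{\zeta:(0,\zeta)\in P\}$ is dense in $X^{l-1}$. The case $l=1$, applied to $\operatorname{pr}_XP$, gives $k_1$ and $\zeta$ with $(k_1\eta_1,\zeta)\in P$. The induction hypothesis gives $k_2$ with $k_2(k_1\eta_2-\zeta)\in P_0$. Both can be chosen with $\|k_iw-w\|\le\delta/2$. Then

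$$k_2k_1\eta=k_2(k_1\eta_1,\zeta)+\big(0,k_2(k_1\eta_2-\zeta)\big)\in P,\qquad\|k_2k_1w-w\|\le\delta .$$

(ii)⇒(iii) is Theorem 4. For (ii)⇒(iv), note that $S_n+T$ is maximal monotone and hence equals $S_n\boxplus T$. Then apply Theorem 8(ii).

We finally show that each of (iii) and (iv) implies (i). Take $B,\eta,w$ as in Definition 1, and put $V=\operatorname{cl}\operatorname{cone}B$. We may assume that $w\in X^{l-1}$ and $\zeta=(\eta,w)\neq0$. Define

$$C=\{tk\zeta:t\in[0,1],\ k\in\mathcal K\},\qquad D_t=(tB+V^\perp)\times X^{l-1}\quad(t\ge0).$$

These sets are closed, convex and invariant, and they contain $0$. The sets $D_t$ increase with $t$, and their union $D$ is dense. It suffices to prove that

$$\zeta\in\operatorname{cl}(C\cap D).\tag{11}$$

Indeed, suppose that $t_nk_n\zeta\in D$ converges to $\zeta$, with $t_n\in[0,1]$. Since $\|k_n\|\le1$, we have $t_n\to1$. Hence $k_nw\to w$, and $k_n\eta\in(\operatorname{cone}B+V^\perp)\cap V=\operatorname{cone}B$ for large $n$.

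Assume (iii). Let $h_1$ be the indicator function of the closed convex set $\{(x,t):t\ge0,\ x\in D_t\}$, and let $h_2=\delta_{C\times\mathbb R}$. The difference of the projected domains is dense, and $h_1\Box_2h_2=\delta_{(C\cap D)\times\mathbb R}$. Since $h_1^*(\cdot,0)=\sigma_D=\delta_{\{0\}}$,

$$(h_1^*\Box_1h_2^*)(x^*,s)=\sigma_C(x^*)+\delta_{\{0\}}(s).$$

Formula (4) gives $\sigma_{C\cap D}=\sigma_C$, which proves (11).

Assume (iv). Take $T=N_C$ and $S_n=\lambda_n(I-P_{D_n})$, where $P_{D_n}$ is the metric projection and $\lambda_n>0$. As $S_n$ vanishes on $D_n$, we have $S_n\to0$ for every choice of $\lambda_n$. The point $x_n=(I+S_n+T)^{-1}\zeta$ minimizes

$$\|x-\zeta\|^2+\lambda_n\operatorname{dist}(x,D_n)^2$$

over $C$. For fixed $n$, it converges in norm to $P_{C\cap D_n}\zeta$ as $\lambda_n\to\infty$. Choose $\lambda_n$ so that $\operatorname{dist}(x_n,C\cap D_n)\le1/n$. By (iv), $x_n\to(I+N_C)^{-1}\zeta=\zeta$, and (11) follows. ■

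For compact groups and for von Neumann algebras, maximality alone forces the hypotheses of Proposition 1. We use the fact that a skew-adjoint operator $S$ satisfies $S^\varepsilon=S$. Indeed, for $x^*\in S^\varepsilon(x)$ the affine function $a\mapsto\langle Sa-x^*,a-x\rangle$ is bounded below on $D(S)$. It is therefore constant, which gives $x^*=-S^*x=Sx$.

**Proposition 13** *Let $\Gamma$ be either a compact group acting strongly continuously on $X$, or the unitary group of the commutant of a von Neumann algebra $\mathcal N$. Then $S\boxplus T$ is maximal monotone for all equivariant maximal monotone $S,T$ satisfying (Q) if and only if, respectively, all multiplicities are finite or $\mathcal N$ is finite.*

**Proof.** Sufficiency follows from Proposition 1 and Theorem 7.

For necessity, suppose that some multiplicity is infinite, or that $\mathcal N$ is not finite. In the latter case $\mathcal N$ contains an infinite sequence of orthogonal, equivalent, nonzero projections. In both cases $X$ has an invariant subspace isometric to $L^2(0,1;E)$, for a nonzero Hilbert space $E$, on which $\Gamma$ acts through the values in $E$.

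On this subspace let $S$ and $T$ be $d/dt$ with periodic and antiperiodic boundary conditions, respectively. Extend both by zero on the orthogonal complement. They are equivariant, skew-adjoint and densely defined. Their sum is the restriction of $2S$ given by $x(0)=x(1)=0$, and it is closed. Hence $S\boxplus T=S+T$, which is properly contained in $2S$. ■

The last example shows that the nonlinear problem is not governed by the commutant of the group.

**Example 14** *Let $\Gamma$ be the translation group on $L^2(\mathbb R)$. Its commutant is abelian, hence finite. Let $S=\partial\|\cdot\|_{L^1}$, and let $T$ be the Fourier multiplier with symbol $i\mu$, where*

$$\mu(\omega)=\operatorname{sgn}(\omega)\sum_j2^{-j}\big||\omega|-r_j\big|^{-1/2}$$

*and $(r_j)$ enumerates the positive rationals. The function $\mu$ is odd and locally integrable, but it is not square integrable on any interval. Both operators are equivariant, maximal monotone and densely defined, and $T$ is skew-adjoint.*

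*Let $x^*\in S^\varepsilon(x)$. Testing with the points $(0,b)\in G(S)$, where $b\in L^2$ and $|b|\le1$, gives $\|x\|_{L^1}\le\langle x^*,x\rangle+\varepsilon$. So $\hat x$ is continuous. If also $x\in D(T^\varepsilon)=D(T)$, then $\mu\hat x\in L^2$, which forces $x=0$.*

*Next, test with $(ta,\operatorname{sgn}a)\in G(S)$, where $a\in L^2$ has support of finite measure and $t\to\infty$. This gives $S^\varepsilon(0)=S(0)=\{b\in L^2:|b|\le1\}$. Therefore*

$$G(S\boxplus T)=\{0\}\times S(0)\subsetneq G(S),$$

*and $S\boxplus T$ is not maximal monotone. Thus Theorem 7 holds for the translations of the circle and fails for those of the line.*

**Remark 3** *For an arbitrary group, Theorem 12 derives finite type from the stability of addition or from formula (4). We do not know whether, outside the two classes in Proposition 13, it already follows from maximality of the sums on all powers of $X$.*
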